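# A Short Proof of the Perfect Formulation for Cycle Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Di Gregorio proved that the multilinear polytope of a cycle hypergraph is described by the standard linearization, the flower inequalities, and the odd β-cycle inequalities. They also proved that the standard linearization of such a hypergraph has Chvátal rank at most 2. We give a short, self-contained proof of both statements. Once an objective function is fixed, we represent the intersections of consecutive edges by arcs on a circle. One odd β-cycle inequality then guarantees enough slack for the chain of arcs to close up. The proof needs no extended formulation, decomposition theorem, or Fourier-Motzkin elimination. We also give short proofs of two results of the same authors for arbitrary hypergraphs: running intersection inequalities are Chvátal-Gomory cuts, and odd β-cycle inequalities, under the intersection conditions in their definition, have Chvátal rank at most 2.

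**Keywords:** multilinear polytope • cycle hypergraphs • odd β-cycle inequalities • Chvátal rank

## 1. Introduction

Let $G=(V,E)$ be a hypergraph in which every edge has at least two nodes and every node lies in some edge. Del Pia and Khajavirad (2017) associated with $G$ the *multilinear polytope*

$$\mathrm{MP}_G:=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

Linear optimization over $\mathrm{MP}_G$ amounts to binary optimization of a polynomial whose nonlinear monomials are the edges of $G$. The usual starting relaxation is the *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$, given by

$$z_v\le 1,\qquad z_e\ge 0,\qquad z_e\le z_v,\qquad \sum_{u\in e}z_u-z_e\le |e|-1\qquad \forall e\in E,\ \forall v\in e.$$

This relaxation can be strengthened with flower inequalities and running intersection inequalities (Del Pia and Khajavirad 2018, 2021). Del Pia and Di Gregorio (2021) added the odd β-cycle inequalities. Their theorem 5 describes $\mathrm{MP}_G$ completely when $G$ is a cycle hypergraph, which extends the result of Padberg (1989) for cycles in graphs.

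Their proof performs three Fourier-Motzkin eliminations. The first starts from a disjunctive formulation for three edges. The second follows a decomposition step in an induction on the number of edges. The third follows the expansion of nodes into intersections of arbitrary size. The bound on the rank comes from two separate constructions of multipliers. Our goal is to replace all of this with a direct argument.

In Section 2, we show that running intersection inequalities, and so flower inequalities, are Chvátal-Gomory (CG) cuts. It is enough to check that they cannot be violated by a full unit. In Section 3, we attach a nonnegative slack to each edge of a cycle hypergraph, in such a way that an odd β-cycle inequality asks for total slack at least 1.

Section 4 contains the proof of the main result, Theorem 2. We sign the edges according to the objective function and represent each intersection of consecutive edges by an arc on a circle of length 1. The two arcs of a positive edge should be concentric, and those of a negative edge should be antipodal. Each edge tolerates an error of half its slack. If the number of negative edges is odd, the errors must make up half a turn, and total slack 1 allows this. In Section 5, which is not needed for Theorem 2, we bound the rank of odd β-cycle inequalities in arbitrary hypergraphs.

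We finish by discussing the closest earlier work. Theorems 1, 2, and 3 are due to Del Pia and Di Gregorio (2021, theorems 1, 5, and 2); our contribution lies in the proofs. Several of our ingredients have precedents.

- Our slacks are variants of the building blocks of Del Pia and Walter (2024). They write their simple odd β-cycle inequalities as sums of nonnegative terms, and derive them as CG cuts by the parity argument used in Section 3.
- Proving convex hull results by assigning measurable sets to variables is the method of Zuckerberg (2016). Gupte et al. (2020) applied it to bilinear functions on a cycle graph, and showed that only the cycle inequalities selected by the signs of the coefficients are needed. A related observation appears in Sontag et al. (2012).
- Encoding binary variables by angles is familiar from Goemans and Williamson (1995).
- Observation 1 below is standard; see Chvátal et al. (1989) for arguments of this kind. Dettori and Di Gregorio (2026) instead use explicit multipliers, for a family that contains some of the inequalities in Theorems 1 and 3.

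The arc construction for hypergraphs in Section 4 appears to be new. None of the results just cited is used as a black box.

### 1.1. Definitions

Let $Q$ be a polytope. If $\pi$ is an integer vector and $\pi z\le\pi_0$ is valid for $Q$, then $\pi z\le\lfloor\pi_0\rfloor$ is a *CG cut* for $Q$. Such a cut is satisfied by all integer points of $Q$. Imposing all CG cuts gives the *Chvátal closure* of $Q$. The *Chvátal rank* of $Q$ is the number of successive closures needed to reach its integer hull. The rank of an inequality is the number of closures needed to make it valid.

**Observation 1.** *Let $\pi$ and $\beta$ be integer. If $\pi z<\beta+1$ for all $z\in Q$, then $\pi z\le\beta$ is a CG cut for $Q$.*

Indeed, one can take $\pi_0$ to be the larger of $\beta$ and $\max_{z\in Q}\pi z$.

We mostly work with the complemented variables $x_t:=1-z_t$, for $t\in V\cup E$. This substitution preserves CG cuts, and we keep the same names for the polytopes. For a set $W$ of nodes or of edges, we write $x(W):=\sum_{t\in W}x_t$. The binary points of $\mathrm{MP}_G$ are now those with $x_e=\max_{v\in e}x_v$ for all $e\in E$, and the standard linearization becomes

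$$0\le x_v\le x_e\le 1,\qquad x_e\le\sum_{u\in e}x_u\qquad\forall e\in E,\ \forall v\in e. \tag{1}$$

Two distinct edges are *adjacent* if they intersect. Indices along a cycle of length $m$ are read modulo $m$. A *β-cycle* is a sequence $C=v_1,e_1,\dots,v_m,e_m,v_1$ of $m\ge3$ distinct nodes and $m$ distinct edges, in which the edges of $C$ containing $v_i$ are exactly $e_{i-1}$ and $e_i$.

We call $G$ a *cycle hypergraph* if $E=\{e_1,\dots,e_m\}$ with $m\ge3$, the edges adjacent to $e_i$ are exactly $e_{i-1}$ and $e_{i+1}$, and no node lies in three edges. In this case we set

$$I_i:=e_{i-1}\cap e_i,\qquad P_i:=e_i\setminus(I_i\cup I_{i+1}).$$

The sets $I_1,P_1,\dots,I_m,P_m$ partition $V$, where some $P_i$ may be empty. Up to starting point and direction, the β-cycles of $G$ correspond to the choices of one node $v_i\in I_i$ for each $i$.

## 2. Running Intersection Inequalities Have Rank at Most 1

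**Definition 1.** Let $e_1,\dots,e_m$ be edges adjacent to an edge $e_0$, and let $N_i:=e_0\cap e_i\cap\bigcup_{1\le j<i}e_j$. Assume that each nonempty $N_i$ is contained in some $e_j$ with $1\le j<i$, and pick $u_i\in N_i$. With $W:=e_0\setminus\bigcup_{i\ge1}e_i$, the *running intersection inequality* is

$$x_{e_0}\le x(W)+\sum_{i:\,N_i=\emptyset}x_{e_i}+\sum_{i:\,N_i\neq\emptyset}(x_{e_i}-x_{u_i}). \tag{2}$$

When all the sets $N_i$ are empty, this is the *flower inequality* with center $f=e_0$ and neighbors $T=\{e_1,\dots,e_m\}$:

$$x_f\le x\Big(f\setminus\bigcup_{e\in T}e\Big)+x(T). \tag{3}$$

The choice $T=\emptyset$ gives the last inequality in (1). We denote by $\mathrm{MP}^{\mathrm F}_G$ the polytope defined by (1) and all flower inequalities.

**Theorem 1.** *For every hypergraph $G$, each inequality (2), and so each flower inequality, is a CG cut for $\mathrm{MP}^{\mathrm{LP}}_G$.*

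*Proof.* By Observation 1, it suffices to show that no $x\in\mathrm{MP}^{\mathrm{LP}}_G$ violates (2) by 1 or more. By (1), the left-hand side is at most 1 and every term on the right is nonnegative. Such a violation would therefore force $x_{e_0}=1$ and make every term on the right vanish.

Then $x_{e_i}=0$ for all $i\ge1$, by induction on $i$. This is immediate if $N_i=\emptyset$. Otherwise, $u_i\in e_j$ for some $1\le j<i$, and $x_{e_i}=x_{u_i}\le x_{e_j}=0$. Because also $x(W)=0$, every node $v\in e_0$ has $x_v=0$. Now (1) gives $x_{e_0}=0$, a contradiction. $\square$

## 3. Odd β-Cycle Inequalities as Sums of Slacks

Let $C=v_1,e_1,\dots,v_m,e_m,v_1$ be a β-cycle. Partition its edges into a set $E^-$ of *negative* edges and a set $E^+$ of *positive* edges, and put $k:=|E^-|$. Let $S_1$ be the set of nodes that lie in a negative edge and in no positive edge. Let $S_2:=\{v_i:e_{i-1},e_i\in E^+\}$, and define

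$$\Phi(x):=x(E^-)+x(S_2)-x(E^+)-x(S_1).$$

**Definition 2.** Let $G$ be a cycle hypergraph and let $k$ be odd. The *odd β-cycle inequality* for $C$ and $E^-$ is

$$\Phi(x)\le\frac{k-1}{2}. \tag{4}$$

For other hypergraphs, the definition includes conditions on how the edges of $C$ intersect. These always hold in cycle hypergraphs, and we postpone them to Section 5.

Del Pia and Di Gregorio (2021) write the inequality as

$$\sum_{v\in S_1}z_v-\sum_{e\in E^-}z_e-\sum_{v\in S_2}z_v+\sum_{e\in E^+}z_e\le|S_1|-\nu+\Big\lfloor\frac k2\Big\rfloor,$$

where $\nu:=|\{i:e_i,e_{i+1}\in E^-\}|$. The left-hand side equals $\Phi(x)+|S_1|-k+|E^+|-|S_2|$. Moreover, $|E^+|-|S_2|=k-\nu$, because along $C$ the sign changes from positive to negative as often as from negative to positive. Hence the two forms agree.

For the rest of this section, let $G$ be a cycle hypergraph, let $x\in\mathrm{MP}^{\mathrm F}_G$, and allow $k$ to have either parity. We give the intersection $I_i$ the *length*

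$$b_i:=\begin{cases}x_{v_i}&\text{if } e_{i-1},e_i\in E^+,\\ x(I_i)&\text{if } e_{i-1},e_i\in E^-,\\ \min\{x_e,\,x(I_i)\}&\text{if $e$ is the only positive edge among } e_{i-1},e_i.\end{cases}$$

For a negative edge $e_i$, let $r_i:=1-x_{e_i}+x(P_i)$. The *slack* of an edge $e_i$ is

$$s_i:=\begin{cases}(x_{e_i}-b_i)+(x_{e_i}-b_{i+1})&\text{if } e_i\in E^+,\\ r_i+(r_i+b_i+b_{i+1}-1)&\text{if } e_i\in E^-.\end{cases}$$

**Lemma 1.** *The following statements hold.*

1. *If $e_i\in E^+$, then $b_i\le x_{e_i}$ and $b_{i+1}\le x_{e_i}$.*
2. *If $e_i\in E^-$, then $r_i\ge0$ and $r_i\ge1-b_i-b_{i+1}$.*
3. *Every $s_i$ is nonnegative, and $\sum_i s_i=k-2\Phi(x)$.*

*Proof.* Part 1 and the bound $r_i\ge0$ follow from (1) and the definitions.

Let $e_i$ be negative. Then $b_i$ equals $x_{e_{i-1}}$ or $x(I_i)$, and $b_{i+1}$ equals $x_{e_{i+1}}$ or $x(I_{i+1})$. Let $T$ consist of those neighbors of $e_i$ for which the first alternative holds. Inequality (3) with center $e_i$ and neighbors $T$ reads $x_{e_i}\le b_i+b_{i+1}+x(P_i)$. This proves part 2.

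Parts 1 and 2 give $s_i\ge0$. For a negative edge, we have $s_i=1-2x_{e_i}+2x(P_i)+b_i+b_{i+1}$. Hence, in $\sum_i s_i$, the length $b_i$ cancels when $e_{i-1}$ and $e_i$ have opposite signs. It contributes $2x(I_i)$ when both are negative, and $-2x_{v_i}$ when both are positive. The set $S_1$ is the union of the sets $I_i$ between two negative edges and the sets $P_i$ of negative edges. Thus the sum is $k-2\Phi(x)$. $\square$

Lemma 1 has two consequences for odd $k$. First, (4) is equivalent to $\sum_i s_i\ge1$. Second, $\Phi\le k/2$ is valid for $\mathrm{MP}^{\mathrm F}_G$, so (4) is a CG cut for $\mathrm{MP}^{\mathrm F}_G$.

## 4. The Convex Hull for Cycle Hypergraphs

Let $\Omega:=\mathbb R/\mathbb Z$ be the circle of length 1, with distance $d$ and Lebesgue measure $\mu$. For $\theta\in\Omega$ and $\ell\ge0$, the arc

$$A(\theta,\ell):=\{t\in\Omega:d(t,\theta)\le\ell/2\}$$

has measure $\min\{\ell,1\}$. All subsets of $\Omega$ below are finite unions of arcs, and we disregard finitely many points.

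**Lemma 2.** *Let $A\subseteq\Omega$, let $W$ be a finite set, and let $x_v\in[0,1]$ for $v\in W$. There are sets $B_v\subseteq\Omega$ with $\mu(B_v)=x_v$ that together cover a part of $A$ of measure $\min\{\mu(A),x(W)\}$, and such that $B_v\subseteq A$ whenever $x_v\le\mu(A)$.*

*Proof.* Choose the sets one at a time. Fill $B_v$ first from the part of $A$ not yet covered, then from the rest of $A$, and then from $\Omega\setminus A$. Stop as soon as it has measure $x_v$. $\square$

**Proposition 1.** *Let $G$ be a cycle hypergraph, let $E^-,E^+$ be a partition of $E$, and let $x\in\mathrm{MP}^{\mathrm F}_G$. If $k=|E^-|$ is odd, assume that $x$ also satisfies the odd β-cycle inequalities with this set $E^-$. Then there is $\hat x\in\mathrm{MP}_G$ such that*

$$\hat x_v=x_v\ \ \forall v\in V,\qquad \hat x_e\le x_e\ \ \forall e\in E^+,\qquad \hat x_e\ge x_e\ \ \forall e\in E^-.$$

*Proof.* We construct sets $B_v\subseteq\Omega$ of measure $x_v$, for $v\in V$, such that $B_e:=\bigcup_{v\in e}B_v$ has measure at most $x_e$ for $e\in E^+$ and at least $x_e$ for $e\in E^-$. This suffices. Indeed, for each $t\in\Omega$, the vector that records which of the sets $B_v,B_e$ contain $t$ is a binary point of $\mathrm{MP}_G$. The average of these vectors over $t$ is the required point $\hat x$.

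Take the β-cycle in which each $v_i$ maximizes $x_v$ over $I_i$, and define $b_i,r_i,s_i$ as in Section 3. By this choice and (1),

$$\max_{v\in I_i}x_v\le b_i\le x(I_i)\qquad\text{for all } i. \tag{5}$$

If $k$ is even, set $\delta_i:=0$ for all $i$. If $k$ is odd, then $\sum_j s_j\ge1$ by Lemma 1 and (4), and we set $\delta_i:=s_i/(2\sum_j s_j)$. In both cases,

$$0\le\delta_i\le\min\{s_i,1\}/2,\qquad\text{and}\qquad \frac k2+\sum_i\delta_i\ \text{ is an integer.}$$

Because this number is an integer, there are points $\theta_1,\dots,\theta_m\in\Omega$ such that, for every $i$ modulo $m$,

$$\theta_{i+1}-\theta_i=\begin{cases}\delta_i&\text{if } e_i\in E^+,\\ \tfrac12+\delta_i&\text{if } e_i\in E^-.\end{cases}$$

Let $A_i:=A(\theta_i,b_i)$. By (5), we have $\max_{v\in I_i}x_v\le\mu(A_i)\le x(I_i)$. Hence Lemma 2 gives sets $B_v$, for $v\in I_i$, whose union is exactly $A_i$. It remains to choose the sets for the nodes of each $P_i$, and this choice affects only the edge $e_i$.

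**Claim 1.** *If $e_i\in E^+$, the sets $B_v$, $v\in P_i$, can be chosen so that $\mu(B_{e_i})\le x_{e_i}$.*

We have

$$d(\theta_i,\theta_{i+1})\le\frac{s_i}2=\frac{x_{e_i}-b_i}2+\frac{x_{e_i}-b_{i+1}}2,$$

and both summands are nonnegative by Lemma 1. So some point $\theta$ is within $(x_{e_i}-b_i)/2$ of $\theta_i$ and within $(x_{e_i}-b_{i+1})/2$ of $\theta_{i+1}$. By the triangle inequality, the arc $A(\theta,x_{e_i})$ contains $A_i$ and $A_{i+1}$. Because $x_v\le x_{e_i}$ for $v\in P_i$, the remaining sets $B_v$ can be placed in this arc as well. $\diamond$

**Claim 2.** *If $e_i\in E^-$, the sets $B_v$, $v\in P_i$, can be chosen so that $\mu(B_{e_i})\ge x_{e_i}$.*

Let $U:=\Omega\setminus(A_i\cup A_{i+1})$. The points $\theta_i$ and $\theta_{i+1}$ cut the circle into two arcs of lengths $\frac12\pm\delta_i$. These arcs meet $U$ in measure at most $\max\{g_\pm,0\}$, respectively, where

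$$g_\pm:=\frac12\pm\delta_i-\frac{b_i+b_{i+1}}2.$$

Because $g_-\le g_+$, we get $\mu(U)\le\max\{0,\ g_+,\ g_++g_-\}$. The bound $\delta_i\le s_i/2$ is equivalent to $g_+\le r_i$. Lemma 1 gives $0\le r_i$ and $g_++g_-=1-b_i-b_{i+1}\le r_i$. Therefore,

$$\mu(U)\le r_i=1-x_{e_i}+x(P_i).$$

Apply Lemma 2 with $A=U$ and $W=P_i$. The part of the circle outside $B_{e_i}$ then has measure $\max\{0,\mu(U)-x(P_i)\}\le1-x_{e_i}$. $\diamond$

The two claims complete the construction. $\square$

**Example 1.** Let $G$ be a triangle with three negative edges, and let $x_v=1/2$ and $x_e=5/6$ for all nodes and edges. Every slack is $1/3$, so (4) is tight and $\delta_i=1/6$. The construction gives three half circles centered at $0$, $2/3$, and $1/3$. Any two of them cover $5/6$ of the circle. $\diamond$

We can now prove the main result.

**Theorem 2.** *For a cycle hypergraph $G$, the standard linearization together with the flower and odd β-cycle inequalities describes $\mathrm{MP}_G$. Furthermore, $\mathrm{MP}^{\mathrm{LP}}_G$ has Chvátal rank at most 2.*

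*Proof.* Let $Q$ be the polytope defined by these inequalities, and let $Q'$ and $Q''$ be the first and second Chvátal closures of $\mathrm{MP}^{\mathrm{LP}}_G$. Theorem 1 gives $Q'\subseteq\mathrm{MP}^{\mathrm F}_G$. By Lemma 1, the inequalities (4) are CG cuts for $\mathrm{MP}^{\mathrm F}_G$, and hence for $Q'$. Thus

$$\mathrm{MP}_G\subseteq Q''\subseteq Q,$$

and both statements follow once we show that $Q\subseteq\mathrm{MP}_G$.

Let $z\in Q$ and $c\in\mathbb R^{V\cup E}$. Apply Proposition 1 to the complement $x$ of $z$, with $E^-:=\{e:c_e<0\}$ and $E^+:=E\setminus E^-$. The resulting point $\hat z\in\mathrm{MP}_G$ satisfies

$$c\hat z-cz=\sum_{e\in E}c_e(x_e-\hat x_e)\ge0.$$

Because $c$ is arbitrary, no hyperplane strictly separates $z$ from $\mathrm{MP}_G$. Hence $z\in\mathrm{MP}_G$. $\square$

The proof uses only one sign pattern for each objective. This gives an explicit linear program for the optimization problem.

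**Corollary 1.** *Let $G$ be a cycle hypergraph, let $c\in\mathbb R^{V\cup E}$, and let $E^-:=\{e:c_e<0\}$. If $|E^-|$ is even, then $cz$ has the same maximum over $\mathrm{MP}_G$ and over $\mathrm{MP}^{\mathrm F}_G$. For either parity, the maximum over $\mathrm{MP}_G$ is the value of a linear program with $O(|V|+|E|)$ variables and constraints.*

*Proof.* The system defining $\mathrm{MP}^{\mathrm F}_G$ has $O(|V|+|E|)$ constraints. By Proposition 1, it suffices when $|E^-|$ is even. When $|E^-|$ is odd, we only need to add the inequalities (4) with this set $E^-$. To impose them all at once, introduce a variable $y_i$ for each intersection $I_i$ of two positive edges. Then require $y_i\ge x_v$ for all $v\in I_i$, and replace $x(S_2)$ with $\sum_i y_i$ in (4). $\square$

## 5. Odd β-Cycle Inequalities in Arbitrary Hypergraphs

Now let $G$ be any hypergraph. Take $C,E^-,E^+,S_1,S_2$, and $\Phi$ as at the start of Section 3, with $k$ odd and $e_1\in E^-$. List the negative edges in order as $f_1=e_1,f_2,\dots,f_k=e_p$. Let $R_j$ be the possibly empty string of positive edges between $f_j$ and the next negative edge, and put $D:=R_0:=R_k$.

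**Definition 3** (Del Pia and Di Gregorio 2021). Inequality (4) is an *odd β-cycle inequality* if the following conditions hold.

- (a) No node lies in three edges of $C$.
- (b) A negative edge adjacent to $e_i\in E^+\setminus D$ must be $e_{i-1}$ or $e_{i+1}$.
- (c) For even $j$, the edge $f_j$ is disjoint from all edges of $D$.
- (d) At least one of the following is true:
  - (d1) Two negative edges that share a node of $S_1$ have indices of opposite parity in the list $f_1,\dots,f_k$.
  - (d2) The only possible adjacent pairs in $E^-\times D$ are $(e_1,e_m)$ and $(e_p,e_{p+1})$.

A cycle hypergraph satisfies (a), (b), (c), and (d2), so Definition 3 extends Definition 2.

**Theorem 3.** *Under conditions (a)–(d), inequality (4) is a CG cut for $\mathrm{MP}^{\mathrm F}_G$. Consequently, it is valid for $\mathrm{MP}_G$ and has Chvátal rank at most 2 with respect to $\mathrm{MP}^{\mathrm{LP}}_G$.*

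*Proof.* Let $x\in\mathrm{MP}^{\mathrm F}_G$. By Observation 1 and Theorem 1, it suffices to show that $\Phi(x)<(k+1)/2$. Define

$$w_j:=x(R_j)-\sum_{i:\,e_{i-1},e_i\in R_j}x_{v_i},\qquad\text{so that}\qquad \Phi(x)=x(E^-)-x(S_1)-\sum_{j=1}^k w_j.$$

For every $e\in R_j$, we have $w_j\ge x_e$. To see this, pair each subtracted node with its incident edge of $R_j$ on the side away from $e$, and use (1). In particular, $w_j\ge0$.

Let $T_j$ be the set of positive edges adjacent to $f_j$. By (a), we can apply (3) with center $f_j$ and neighbors $T_j$, which gives $x_{f_j}\le x(f_j\cap S_1)+x(T_j)$. By (b), the only possible members of $T_j\setminus D$ are the last edge of $R_{j-1}$ and the first edge of $R_j$. It follows that

$$x_{f_j}\le x(f_j\cap S_1)+w_{j-1}+w_j \tag{6}$$

in each of three situations:

- Condition (d2) holds, because then these two edges are the only possible members of $T_j$.
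- The index $j$ is even, because then $T_j\cap D=\emptyset$ by (c).
- We have $w_k=0$, because then $x_e=0$ for all $e\in D$.

Suppose that (d2) holds. Add up both (6) and $x_{f_j}\le1$ over all $j$. By (a), each node of $S_1$ is counted at most twice, and we obtain $2\Phi(x)\le k$.

Suppose instead that (d1) holds. Then the sets $f_j\cap S_1$ with indices of the same parity are pairwise disjoint. If $w_k>0$, add (6) for even $j$ and $x_{f_j}\le1$ for odd $j$, which gives $\Phi(x)\le(k+1)/2-w_k$. If $w_k=0$, add (6) for odd $j$ and $x_{f_j}\le1$ for even $j$, which gives $\Phi(x)\le(k-1)/2$.

In every case, $\Phi(x)<(k+1)/2$. $\square$
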